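# The Price of Determinism in Constrained Markov Decision Processes with Continuous Probability Modulation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the actions of a constrained MDP modulate its transition probabilities and the rewards are not concave, optimal policies hold lotteries. We determine the loss from forbidding lotteries while letting actions depend on the observed history. With $m$ constraints and 1-Lipschitz rewards, deterministic Markov policies can lose $m/2$. For history-dependent policies we compute the worst-case loss exactly: it is at most $\frac12\log_2(m+1)$, with equality when $m+1$ is a power of two. With $n$ states per period the worst-case loss is $\Theta\big(n\log(1+\frac{\log(m+1)}{n})\big)$, which is doubly logarithmic in $m$ for fixed $n$. The bounds hold for every horizon, and no constraint is violated. Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates the best deterministic return within $o(\log m)$.

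## 1 Introduction

A loan servicer who must keep default rates below given limits can pay to shift the probabilities with which loans move between delinquency levels. Marecki, Petrik and Subramanian [13] model this as a constrained Markov decision process (CMDP) whose actions are the transition vectors themselves. For non-concave rewards, which arise from economies of scale, they attain the concave envelope of the reward by randomizing. Two borrowers with identical records may then receive different treatment, which the servicer may be unable to justify. We ask how much these lotteries are worth.

The question has a special structure in this model. With finitely many actions, a ban on lotteries can make a CMDP infeasible. Here a lottery can always be replaced by its mean, which preserves feasibility and loses only reward. Playing the mean also splits the loans into groups with different records, and these groups can replace later lotteries. The loss therefore limits itself, and we determine at what rate.

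Optimal CMDP policies need at most $m$ extra actions for $m$ constraints [1, 15]. Averaging them gives a loss linear in $m$, as in the Shapley–Folkman estimates of Aubin and Ekeland [2] and their refinements [3, 17]. To our knowledge, no better general bound was available. Deterministic policies lose nothing in atomless models [6], but finite models are atomic. For finite action sets, deterministic planning is NP-hard [5], and approximation schemes for a constant number of constraints allow small violations [14]. Our construction adapts the interval method of random number generation [7]. Related entropy bounds are known for generating one distribution [11] and for coupling several [4, 12]. In our problem, the randomness has to be produced by the feasible transitions of the controlled process itself.

Section 2 defines the model and a family of deterministic policies. Section 3 finds the exact price for $m$ constraints. Section 4 finds its order for every number of states and constraints. Section 5 proves the hardness result, and Section 6 returns to loans.

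## 2 Framework

This section defines the price of determinism and the construction behind both upper bounds. Logarithms are to base 2, and $H$ is the binary entropy function.

The state sets $\mathcal S_1,\dots,\mathcal S_T$ are disjoint and have at most $n$ elements each. The initial distribution is $\alpha$. A state $s\in\mathcal S_t$ with $t<T$ has a convex compact set $\mathcal A(s)$ of distributions on $\mathcal S_{t+1}$ and a continuous reward $r(s,\cdot)$. The visitation probabilities $d(s)$ must satisfy
$$\sum_{s\in\mathcal Q_i}d(s)\le q_i,\qquad i=1,\dots,m,$$
where each $\mathcal Q_i$ may contain states from several periods. We assume feasibility, and write $\rho^\star$ for the optimal expected total reward over randomized policies.

A *lottery* $\mu$ is a finitely supported distribution on $\mathcal A(s)$. Its mean and dispersion are
$$\bar\mu=\sum_a\mu(a)\,a,\qquad \delta(\mu)=\sum_a\mu(a)\,\tau(a,\bar\mu),$$
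where $\tau(a,a')=\frac12\|a-a'\|_1=1-\sum_i\min(a_i,a_i')$. Since $\tau(a,\bar\mu)\le1-\langle a,\bar\mu\rangle$ and $\tau(a,\bar\mu)\le 1-\mu(a)$, we have
$$\delta(\mu)\le1-\|\bar\mu\|_2^2\le2(1-\|\bar\mu\|_\infty),\qquad \delta(\mu)\le1-\|\mu\|_2^2\le2(1-\|\mu\|_\infty).\tag{2.1}$$

**Assumption 1.** For every state and lottery, $\sum_a\mu(a)r(s,a)-r(s,\bar\mu)\le L\,\delta(\mu)$.

This holds when the reward is a concave function plus a function that is $L$-Lipschitz with respect to $\tau$. It also holds with $L=1$ for the reward $\|a-b\|_2^2$ studied in [13]. In that case the left side is $\sum_a\mu(a)\langle a-\bar\mu,a\rangle$, and $\langle a-\bar\mu,a\rangle\le\tau(a,\bar\mu)$. All bounds scale with $L$, so we take $L=1$.

**Definition 2.1.** A *deterministic policy* maps each history $h=(s_1,\dots,s_t)$ to an action $a_h\in\mathcal A(s_t)$. The *price of determinism* is $\rho^\star$ minus the best return of a feasible deterministic policy. Let $\Gamma(n,m)$ be its supremum over all horizons and all instances with at most $n$ states per period and at most $m$ constraints. Let $\Gamma(\infty,m)=\sup_n\Gamma(n,m)$.

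**Example 2.2.** There are $m$ rounds, each starting from a single state. An action $(1-p,p)$ earns $2p^2$, and the second outcome of each round may have probability at most $1/2$. Assumption 1 holds, and lotteries on $p\in\{0,1\}$ give $\rho^\star=m$. A deterministic Markov policy earns at most $m/2$. Playing $p=1/2$ once and then repeating the observed outcome earns $m-1/2$. The case $m=1$ shows that $\Gamma(2,1)\ge1/2$.

The following sparsity property is standard [1, 15].

**Lemma 2.3.** *Some optimal policy is Markov and uses at each state $s$ a lottery $\lambda_s$ on $k_s+1$ actions, where $k_s<n$ and $\sum_sk_s\le m$.*

*Proof.* By the construction in [13, Theorem 5.3], some optimal policy is Markov and uses finitely many actions. Keep only these actions, and take an optimal vertex of the linear program in the state–action probabilities. This program has one flow equation per nonterminal state and $m$ inequalities.

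The columns of the positive variables are linearly independent, and they vanish in the flow equations of unvisited states. Their number is therefore at most $m$ plus the number of visited nonterminal states. For fixed $s$, the column of $(s,a)$ is linear in $a$, because $\mathbf 1^{\mathsf T}a=1$. Hence at most $n$ actions are used at $s$. Set $k_s=0$ at unvisited states. □

Fix such a policy, with visitation probabilities $d$. We build a deterministic policy forward in time. Write $w(h)$ for the probability of history $h$ under the policy being built, and ignore histories with $w(h)=0$. Each history is given a parameter $\beta_h\in[0,1]$.

At a state $s$, lay the histories ending in $s$ side by side as intervals of lengths $(1-\beta_h)w(h)$. Divide their union into $k_s+1$ consecutive segments, one per action, in the proportions $\lambda_s$. Let $\nu_h(a)$ be the fraction of the interval of $h$ that lies in the segment of $a$. Define
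$$\mu_h=\beta_h\lambda_s+(1-\beta_h)\nu_h,\qquad a_h=\bar\mu_h\in\mathcal A(s).\tag{2.2}$$
When $\beta_h=1$, this means $\mu_h=\lambda_s$.

Let $c_h$ be the number of segment boundaries in the interior of the interval of $h$, and call $h$ *cut* if $c_h\ge1$. The numbers $c_h$ at $s$ sum to at most $k_s$.

**Lemma 2.4.** *The policy (2.2) has visitation probabilities $d$. Its return is at least $\rho^\star-\sum_hw(h)\delta(\mu_h)$.*

*Proof.* Suppose that the histories ending in each $s\in\mathcal S_t$ have total probability $d(s)$. By construction, they satisfy $\sum_hw(h)\mu_h=d(s)\lambda_s$. Taking means shows that the flow from $s$ to $s'$ is $d(s)\bar\lambda_s(s')$, as under the optimal policy. This proves the first claim by induction. The same identity gives $\rho^\star=\sum_hw(h)\sum_a\mu_h(a)r(s,a)$, where $s$ is the last state of $h$. Now apply Assumption 1. □

With $\beta_h=1$ throughout, the policy is Markov. By (2.1) it loses at most $\sum_sk_s/(k_s+1)\le m/2$, which matches Example 2.2.

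Our lower bounds use *routing instances*. In these, $\mathcal A(s)$ consists of all distributions on a given set of successors, and $r(s,a)=\|a\|_2^2-1$. Up to a constant, this is $\|a-b\|_2^2$ with $b$ uniform on the successors. Lotteries over sure transitions give $\rho^\star=0$.

Given a deterministic policy, designate a most likely successor at every history, and call any other transition a *surprise*. Since $1-\|a\|_\infty\le1-\|a\|_2^2$, the loss in a routing instance is at least the expected number of surprises.

## 3 CMDPs with Few Constraints

In this section, we show that the choice $\beta_h=0$ is worst-case optimal when the number of states is unrestricted. Define $g(0)=0$ and
$$g(m)=\max_{\substack{i+j=m-1\\0\le p\le1}}\big\{2p(1-p)+p\,g(i)+(1-p)\,g(j)\big\},\tag{3.1}$$
where $i,j$ are nonnegative integers. Thus $g(1)=\frac12$, $g(2)=\frac{25}{32}$ and $g(3)=1$. By induction, $g$ is nondecreasing.

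**Theorem 3.1.** *For every $m$, we have $\Gamma(\infty,m)=g(m)$, and*
$$\tfrac12\lfloor\log(m+1)\rfloor\le g(m)\le\tfrac12\log(m+1).$$

The recursion describes lotteries over sure transitions, so we must first show that noisy actions are no worse. A sorted distribution $x$ *majorizes* a sorted distribution $y$ if each initial partial sum of $x$ is at least that of $y$. Vectors are sorted decreasingly and padded with zeros.

**Lemma 3.2.** *If $\mu$ is a lottery on $c+1$ actions, then some distribution $x_0\ge\dots\ge x_c$ majorizes $\bar\mu$ and satisfies $\delta(\mu)\le1-\|x\|_2^2$.*

*Proof.* Index the successors so that $\bar\mu_0\ge\bar\mu_1\ge\cdots$. By continuity, there is $\kappa\ge\bar\mu_c$ for which the numbers $x_i=\max(\bar\mu_i,\kappa)$, $0\le i\le c$, sum to one. Then $x$ majorizes $\bar\mu$.

Draw an action $a$ and a successor $i$ with joint probability $P(a,i)=\mu(a)a_i$. Put $U=\mu(a)$ and $W=\bar\mu_i$. Since $P(a,i)\le\min(U,W)$, both $P(a,i)$ and $UW$ are at least $P(a,i)\max(U,W)$. Therefore
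$$1-\delta(\mu)=\sum_{a,i}\min\{P(a,i),\mu(a)\bar\mu_i\}\ge\mathbf E\max(U,W)=\|\mu\|_2^2+\mathbf E(W-U)_+ .$$
The function $f(y)=(y-\kappa)_+^2/y$ is nondecreasing and 1-Lipschitz for $y>0$. Hence
$$\mathbf E(W-U)_+\ge\mathbf Ef(W)-\mathbf Ef(U)\ge\sum_{i=0}^c(x_i-\kappa)^2-\sum_a(\mu(a)-\kappa)^2=\|x\|_2^2-\|\mu\|_2^2 .$$
The last equality holds because $x$ and $\mu$ each have $c+1$ entries summing to one. □

*Proof of Theorem 3.1.* For a distribution $x$ on $c+1$ points and integers $K_i\ge0$, we claim that
$$1-\|x\|_2^2+\sum_{i=0}^cx_i\,g(K_i)\le g\Big(c+\sum_{i=0}^cK_i\Big).\tag{3.2}$$
This is trivial for $c=0$. Otherwise write $x=(p,(1-p)x')$, so that
$$1-\|x\|_2^2\le2p(1-p)+(1-p)(1-\|x'\|_2^2).$$
Induction on $c$ and (3.1) give (3.2).

*Upper bound.* Use (2.2) with $\beta_h=0$, so that $\mu_h$ has $c_h+1$ actions. Summing over $h$ and all its extensions $h'$, put
$$K(h)=\sum_{h'}c_{h'},\qquad C(h)=\sum_{h'}\frac{w(h')}{w(h)}\delta(\mu_{h'}).$$
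Both vanish at time $T$. We prove $C(h)\le g(K(h))$ by backward induction.

Take $x$ from Lemma 3.2 for $\mu_h$, and sort the numbers $K(hs')$ as $K_0\ge K_1\ge\cdots$. Rearrangement, majorization and (3.2) give
$$C(h)\le\delta(\mu_h)+\sum_{s'}a_h(s')\,g(K(hs'))\le1-\|x\|_2^2+\sum_{i=0}^{c_h}x_i\,g(K_i)\le g(K(h)).$$
Since $K(h)\le m$, Lemma 2.4 bounds the loss by $g(m)$.

*Lower bound.* Unrolling (3.1) gives a binary tree with $m$ internal nodes and a splitting probability at each. Let $q_0,\dots,q_m$ be the resulting leaf probabilities. Make the tree a routing instance, with forced transitions from the leaves to a common final period. For $i=1,\dots,m$, cap the probability of leaf $i$ at $q_i$ and add a bonus $M$ to its reward. Then $\rho^\star=M\sum_{i\ge1}q_i$.

A deterministic policy is a vector of splitting probabilities $p_v$. If it is feasible, with visitation probabilities $d'$, it loses
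$$M\sum_{i\ge1}\big(q_i-d'(\text{leaf }i)\big)+\sum_vd'(v)\,2p_v(1-p_v).$$
As $M\to\infty$, every limit point of minimizers has leaf distribution $q$. It therefore has the original splitting probabilities at all visited nodes, and its second sum equals $g(m)$. So the price tends to $g(m)$.

*Estimates.* The inequality $g(2i+1)\ge\frac12+g(i)$ gives the lower estimate. The upper estimate follows by induction from $4p(1-p)\le H(p)$ [16] and Jensen's inequality:
$$H(p)+p\log(i+1)+(1-p)\log(j+1)\le\log(i+j+2).\qquad\square$$

The policy can be run without enumerating histories. Order the histories at each state by their previous state, and then by their order there. For $y\in[0,d(s)]$, let $a_{s,y}$ be the action whose segment contains $y$. A transition from $s$ to $s'$ maps both endpoints of the current interval by
$$y\mapsto\sum_{s''<s}d(s'')\bar\lambda_{s''}(s')+\int_0^ya_{s,z}(s')\,dz,$$
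where $s''$ ranges over the period of $s$. The policy stores the two endpoints and plays the average action between them. It runs in polynomial time when the optimal lotteries are given as rational numbers.

The extremal trees have many states per period. The next section treats models with few.

## 4 CMDPs with Few States per Period

In this section, we show that a fixed number of states makes the price exponentially smaller.

**Theorem 4.1.** *Uniformly over $n\ge2$ and $m\ge1$,*
$$\Gamma(n,m)=\Theta\left(n\log\Big(1+\frac{\log(m+1)}{n}\Big)\right).$$

The policy mixes a small amount of $\lambda_s$ into its actions. This produces rare transitions, which are cheap and split histories finely. As a history becomes less likely, the amount is reduced.

Let $\epsilon_j=2^{-2^j}$, and let $J\ge1$ be the least integer with $6n2^J\ge\log m$. Each history has a *clock* $G(h)$, which is zero at time 1. The clock determines the *stage* of the history:

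- stage $0$ if $G(h)<12n$;
- stage $j$, for $1\le j<J$, if $6n2^j\le G(h)<12n2^j$;
- stage $J$ if $G(h)\ge6n2^J$.

Call a nonterminal state *$j$-quiet* if $\|\bar\lambda_s\|_\infty\ge1-\epsilon_j$, and *$j$-active* otherwise. For a history $h$ of stage $j$ ending in $s$, use (2.2) with
$$\beta_h=\begin{cases}1&\text{if $j<J$ and $s$ is $j$-quiet,}\\ \epsilon_j&\text{if $j<J$ and $s$ is $j$-active,}\\0&\text{if $j=J$.}\end{cases}$$
Advance the clock by
$$G(hs')=G(h)+\min\Big\{2^j,\ \tfrac12\log\frac1{a_h(s')}\Big\}.$$
The quantity $v(h)=w(h)2^{G(h)}$ then satisfies
$$v(hs')=v(h)\min\big\{a_h(s')/\epsilon_j,\ \sqrt{a_h(s')}\big\}.\tag{4.1}$$
In particular, $v(h)\le1$.

The next lemma is where the bound on the number of states does its work. Its potential weights sorted values geometrically, a device used by Hendrickx and Tsitsiklis for consensus dynamics [8].

**Lemma 4.2.** *Fix $j<J$. Let $V(s)$ be the largest $v(h)$ among histories of stage at most $j$ that end in $s$, or zero if there are none. Then, summing over all periods,*
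$$\sum_{s\ j\text{-active}}V(s)\le2^{5n2^j}.$$

*Proof.* Write $\epsilon=\epsilon_j$ and $K=1+4/\epsilon^2$. Define
$$\Psi_t=\max_\sigma\sum_{s\in\mathcal S_t}K^{-\sigma(s)}V(s),$$
where $\sigma$ ranges over injections $\mathcal S_t\to\{0,\dots,n-1\}$. Ranking the states by decreasing $V$ attains the maximum, and $\Psi_1\le1$.

Rank $\mathcal S_{t+1}$ in this way. For each $s'$ with $V(s')>0$, choose a history $hs'$ attaining $V(s')$, and call $s'$ a *child* of the last state $s$ of $h$. Clocks do not decrease, so $h$ has stage at most $j$ and $v(h)\le V(s)$.

Give each state of $\mathcal S_t$ that has children the rank of its first child. Extend this assignment to an injection $\sigma$ on $\mathcal S_t$. Let $f_1\ge f_2$ be the two largest ratios $V(s')/V(s)$ among the children of $s$, with missing ratios set to zero. These children contribute at most
$$K^{-\sigma(s)}V(s)\Big(f_1+\frac{f_2}{K-1}\Big)=K^{-\sigma(s)}V(s)\Big(f_1+\frac{\epsilon^2f_2}{4}\Big)$$
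to $\Psi_{t+1}$. We bound the last factor in two cases.

Suppose $s$ is $j$-quiet. It is then quiet for every earlier stage, so all histories under consideration play $\bar\lambda_s$. Put $p=1-\|\bar\lambda_s\|_\infty$. By (4.1), $f_1\le\sqrt{1-p}\le1-p/2$. All successors but one have probability at most $p$, so $f_2\le p/\epsilon$. The factor is at most 1.

Suppose $s$ is $j$-active. All histories under consideration have $\beta_h\ge\epsilon$. Hence $1-a_h(s')\ge\epsilon(1-\bar\lambda_s(s'))\ge\epsilon^2$ for every $s'$. By (4.1), $f_1\le1-\epsilon^2/2$, and the factor is at most $1-\epsilon^2/4$.

It follows that
$$\Psi_{t+1}\le\Psi_t-\frac{\epsilon^2}{4}K^{-(n-1)}\sum_{s\in\mathcal S_t\ j\text{-active}}V(s).$$
Summing over $t$ bounds the required sum by $K^n$. Finally, $K\le\epsilon^{-5}$ because $\epsilon\le1/2$. □

*Proof of Theorem 4.1, upper bound.* We divide the sum in Lemma 2.4 into three parts.

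*Histories of stage $J$.* Uncut histories have $\delta(\mu_h)=0$. There are at most $m$ cut histories, and each has $w(h)\le2^{-G(h)}\le1/m$. They contribute at most 1.

*Cut histories of stages $1\le j<J$.* Such a history ends at a $j$-active state $s$ and has $w(h)\le V(s)2^{-6n2^j}$. Each state has fewer than $n$ cut histories. By Lemma 4.2, the contribution is at most $\sum_{j\ge1}n2^{-n2^j}\le1$.

*All other histories.* Let $h$ have stage $j<J$, and put $p=1-\|a_h\|_\infty$. We claim that
$$\delta(\mu_h)\le2\min(p,\epsilon_j).\tag{4.2}$$
The bound $2p$ is (2.1). The bound $2\epsilon_j$ is trivial in stage 0, and at a quiet state it follows from $p\le\epsilon_j$. For an uncut history at an active state, it follows from (2.1) and $\|\mu_h\|_\infty\ge1-\epsilon_j$.

Let $I(h)$ be the expected clock increment from $h$. The successors other than a most likely one have total probability $p$, and each has probability at most $y=\min(p,1/2)$.

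- If $p\le\epsilon_j$, this gives $I(h)\ge2^{j-1}p$.
- If $p>\epsilon_j$, it gives $I(h)\ge\frac12y\log(1/y)\ge2^{j-1}\epsilon_j$. The last step uses the concavity of $y\log(1/y)$ on $[\epsilon_j,1/2]$ and $2^j\epsilon_j\le1/2$.

Together with (4.2), these bounds give $\delta(\mu_h)\le4\cdot2^{-j}I(h)$. Along any trajectory, the increments made from histories of stage $j$ total at most $(12n+1)2^j$. Each stage therefore contributes at most $48n+4\le50n$.

The total loss is at most $50nJ+2$. Put $x=\log(m+1)/n$. If $x\ge1$, then $J\le\log(1+x)$, and the loss is at most $51n\log(1+x)$. If $x<1$, Theorem 3.1 gives $\Gamma(n,m)\le nx/2\le\frac n2\log(1+x)$. □

For the lower bound, we traverse a wide tree depth first, so that only a few states are needed in each period.

**Lemma 4.3.** *If $D,F\ge1$ are integers with $D\le n-1$ and $D4^F+3\le\log m$, then $\Gamma(n,m)\ge DF/4$.*

*Proof.* We build a routing instance with levels $0,\dots,D$, starting at level 0. In a period of type $(i,e)$, level $i$ may stay or advance to $i+1$, and all other levels stay. A *reference policy* advances with probability $1/e$.

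Given an integer $R$, the schedule $\mathrm{Drain}(i)$ is defined as follows. For $e=R,R-1,\dots,1$, hold a period of type $(i,e)$ and then, if $i+1<D$, run $\mathrm{Drain}(i+1)$. Phase $j$, for $j=1,\dots,F$, runs $\mathrm{Drain}(0)$ with $R=R_j=2^{4^j}$ and then resets every level to 0.

After each period of type $(i,e)$, cap the probabilities of levels $i$ and $i+1$ at their reference values. This uses at most $\sum_j4R_j^D\le8R_F^D\le m$ constraints. By conservation of mass and induction, every feasible policy has the reference flows.

Under these flows, each call of $\mathrm{Drain}(i)$ starts with mass $R^{-i}$ at level $i$ and removes it in $R$ equal parts. A trajectory through a phase is therefore described by a word $(e_0,\dots,e_{D-1})\in\{1,\dots,R\}^D$, which records when it leaves each level. The words correspond bijectively to the $R^D$ periods in which level $D-1$ may advance. Each word thus has probability $R^{-D}$ under every feasible policy.

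Fix a feasible deterministic policy and a phase $j$. At most $\prod_{i<j}R_i^D=2^{D(4^j-4)/3}$ histories reach the start of the phase. Given one of them, the word is determined by the set of levels at which surprises occur and by its letters at those levels. Indeed, every other letter is found by following the designated successors.

For each starting history, at most $2^DR_j^{D/2}$ words can therefore occur with at most $D/2$ surprises. The probability of so few surprises is at most
$$2^{D(4^j-4)/3}\cdot2^DR_j^{-D/2}=2^{-D(4^j/6+1/3)}\le\tfrac12 .$$
Each phase has at least $D/4$ surprises in expectation. □

*Proof of Theorem 4.1, lower bound.* Put $x=\log(m+1)/n$, and note that $n\log(1+x)\le2\log(m+1)$. For $m<128$, Example 2.2 suffices. Otherwise let $\ell=\log m-3\ge4$, so that $\log(m+1)\le2\ell$. Apply Lemma 4.3 with
$$D=\min(n-1,\lfloor\ell/4\rfloor),\qquad F=\lfloor\log_4(\ell/D)\rfloor\ge1.$$
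If $D=\lfloor\ell/4\rfloor$, then $DF\ge\ell/8\ge\frac n{32}\log(1+x)$. Otherwise $D\ge n/2$ and $1+x\le1+2\ell/D\le(\ell/D)^2$. Then $F\ge\frac18\log(1+x)$, and the same bound on $DF$ holds. □

The upper bounds use $m$ only through $\sum_sk_s\le m$, and $\sum_sk_s<n^2T$ always holds. For fixed $n$, the price is therefore $O(\log\log T)$ however many constraints are imposed. The instances of Lemma 4.3 have horizon $O(m)$, so this order is also tight.

## 5 CMDPs That Are Hard to Approximate

Whenever the optimal lotteries can be computed, Section 3 gives a deterministic policy within $\frac12\log(m+1)$ of the best one. In this section, we show that the order of this guarantee cannot be improved.

We use the Exponential Time Hypothesis (ETH). It implies that, for some $\eta>0$, 3-colorability of $\nu$-vertex graphs cannot be decided in time $O(2^{\eta\nu})$ [9]. Splitting the vertices into $k$ groups reduces 3-colorability to $k$-Clique on at most $k3^{\lceil\nu/k\rceil}$ vertices. So under ETH there is no constant $C$ such that $k$-Clique on $N$ vertices is solvable in time $O(N^C)$ for every fixed $k$. Creating a gap by hashed equality tests follows Karthik, Laekhanukit and Manurangsi [10].

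**Theorem 5.1.** *Assume ETH, and let $f(m)=o(\log m)$. No polynomial-time algorithm approximates the best deterministic return of every feasible routing instance within additive error $f(m)$.*

*Proof.* Fix $k\ge3$ and a graph with at least one edge on the vertex set $\{0,1\}^B$. Let $N=2^B$, and choose a prime $P\in[N^{1/k},2N^{1/k}]$. For $z\in\mathbb F_P$, define $\phi_z(y)=\sum_{i=0}^{B-1}y_iz^i$. Two distinct vertices have the same hash for fewer than $B$ values of $z$.

The instance is a sequence of blocks, each starting from a single state.

1. For each pair $1\le i<j\le k$, an *edge block* selects an ordered edge $(Y_{ij},Y_{ji})$ bit by bit, along the prefix tree of all ordered edges.
2. After all edge blocks, for each $z\in\mathbb F_P$, a *hash block* selects a tuple $Z^z\in\mathbb F_P^k$ in one step.

For all $z$, all $i<j$ and all $u\in\mathbb F_P^2$, impose
$$\mathbf P\big[(Z_i^z,Z_j^z)=u\big]+\mathbf P\big[(\phi_z(Y_{ij}),\phi_z(Y_{ji}))\ne u\big]\le1 .$$
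These are visitation constraints, and they force the two pairs to have the same distribution. There are $m=\binom k2P^3$ of them, so $\log m=\Theta_k(B)$. The instance has size $O_k(N^4)$. Its feasibility can be tested by linear programming.

If the graph has a $k$-clique, then selecting its edges and hashes by sure transitions is feasible and returns 0, the maximum possible.

Conversely, choose a rational $\eta\in(0,1/2)$ with $k(k-1)H(\eta)\le1/(4k)$. Suppose that a feasible deterministic policy returns at least $-\eta B/2$. The edge blocks contain $\ell=k(k-1)B$ steps that select a bit. By Markov's inequality, more than $\eta\ell$ surprises occur in these steps with probability at most $1/(2k(k-1))$.

A path through the edge blocks is determined by the positions of its surprises. Hence at most $2^{H(\eta)\ell}\le N^{1/(4k)}$ paths have at most $\eta\ell$ surprises. Let $U$ be the set of vertices selected on these paths, so that $|U|\le k^2N^{1/(4k)}$. For large $N$ we have $|U|^2B<P$, and some $\phi_z$ is injective on $U$.

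For this $z$, each pair $(Z^z_i,Z^z_j)$ is the hash of an edge within $U$, except with probability at most $1/(2k(k-1))$. By a union bound, some tuple has this property for all pairs. Injectivity decodes that tuple into $k$ pairwise adjacent vertices.

Thus, for large $N$, a graph with no $k$-clique gives either an infeasible instance or deterministic returns below $-\eta B/2$. Since $f(m)=o(B)$ for fixed $k$, the assumed algorithm separates this case from return 0. It decides $k$-Clique in time $O_k(N^C)$ with $C$ independent of $k$, contradicting ETH. □

## 6 Application to Loan Delinquency Management

This section interprets the bounds for the servicing problem. They apply to the box-shaped action sets of [13], to its quadratic reward, and to any Lipschitz schedule of volume discounts.

With 360 performance limits, such as one per month of a thirty-year loan, averaging the lotteries guarantees a loss of at most $180L$. The policy of Section 3 loses at most $4.25L$. It stores two numbers per loan, treats identical records identically, and reproduces the optimal delinquency distribution in every month. The constant in Section 4 is large, so that section gives the true growth rate but does not improve this figure at practical sizes.

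Some condition such as Assumption 1 is needed, as the following example shows.

**Example 6.1.** Let $m\ge2$ and $0<\gamma<1$. In each of $m-1$ periods, an open loan is closed with a chosen probability $p$, at cost $\min(p,1-p)^\gamma$. The states are *open*, *just closed* and *closed*. Cap each period's closures at $1/(2(m-1))$, and cap the final open mass at $1/2$. All $m$ caps must then be tight.

Lotteries meet the caps at no cost. An open loan has only one history, so a deterministic policy must use $1/(2(m-1))\le p\le1/2$ in every period, on mass at least $1/2$. It loses at least $(m-1)^{1-\gamma}/4$.

## 7 Conclusion

Under continuous probability modulation, the observed history replaces most of the randomization used by the concave-envelope method. The worst-case loss falls from $m/2$ to exactly $g(m)\le\frac12\log(m+1)$, and to order $\log\log m$ when the number of states per period is fixed. Under ETH, the logarithmic order is also the best additive guarantee attainable in polynomial time.

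Our lower bounds use action sets that contain sure transitions. The sharp price for narrow boxes around a noisy base chain remains open, as does the leading constant in Theorem 4.1.
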